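# How Many Records Does It Take to Detect a Conflict? A Staircase of Iterated Logarithms in Private Compatibility Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds $n$ negative examples and Bob holds $n$ positive examples, all from a public set of $m$ points in $\mathbb R^d$. Under pure two-party $\varepsilon$-differential privacy, they must decide whether some halfspace fits all $2n$ records or every halfspace errs on at least a $\rho$ fraction of them. Haghifam, Patel, Blum, Fanti, and Ziani introduced this test and studied the smallest detectable *number* of mistakes. We fix the *rate* $\rho$ and ask how many records are needed.

On the line, the answer is a staircase. It is $\Theta(\log\log m/\varepsilon)$ for $\rho\le1/3$ and $\Theta(\log\log\log m/\varepsilon)$ for $1/3<\rho\le3/7$, and one more logarithm appears past each of $3/7,\ 7/15,\ 15/31,\dots$. In every fixed dimension, the number of iterated logarithms is $\log_2\frac1{1-2\rho}\pm O(\log (d+1))$ as $\rho\to1/2$. At small constant rates, in contrast, the worst case is $\Theta(d\log m/\varepsilon)$ for $m\ge d^{C}$, which is enough data to learn a halfspace privately. This follows from a lower bound of $\Omega(\min\{n,d\log m/\varepsilon\})$ on the detectable number of mistakes. The previous lower bound never exceeds $O(\sqrt{n/\varepsilon})$.

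## 1 Introduction

Consider two laboratories, one with measurements from healthy patients and the other with measurements from sick patients. Before negotiating a data-sharing agreement, they would like to know whether a linear rule separates the two groups. Haghifam et al. [HPB+26] showed how to run this check without a trusted curator while protecting every record. They measure a test by its *resolution*, the smallest number of unavoidable mistakes that it is guaranteed to notice.

A laboratory planning such a check is likely to think in percentages. It will give up if the best rule misclassifies, say, 10% or 40% of the patients, and it needs to know how many patients to enroll. The known bounds say little about this. For halfspaces at a fixed error rate, they place the required number of records between order $1/\varepsilon$ and order $d\log m/\varepsilon$. At a rate of exactly 50%, $O(1/\varepsilon^2)$ records suffice on every domain. This leads to our question: *how does the dependence on the domain disappear as the conflict becomes more blatant?*

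### 1.1 Problem Formalization

We use the disjoint-label model of [HPB+26]. The public domain is $\mathcal X\subset\mathbb R^d$, with $|\mathcal X|=m$. Alice's records $S_A\in\mathcal X^n$ are negative and Bob's records $S_B\in\mathcal X^n$ are positive. A classifier is positive on an affine halfspace $\{x:\langle w,x\rangle\ge\omega\}$. This is the halfspace class of [HPB+26] with its dummy coordinate made explicit. We write $\mathrm{opt}$ for the least number of mistakes on the pooled data.

A *tester with resolution $t$* is an interactive protocol that is $\varepsilon$-DP in the sense of Section 2.2. It outputs $\mathsf{Match}$ with probability at least $0.9$ when $\mathrm{opt}=0$, and $\mathsf{Far}$ with probability at least $0.9$ when $\mathrm{opt}\ge t$.

**Definition 1.1 (Sample complexity at rate $\rho$).** For $\rho\in(0,1/2)$, let $n^*(\mathcal X,\rho,\varepsilon)$ be the least $n_0$ such that a tester with resolution $2\rho n$ exists for every $n\ge n_0$.

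> **For a fixed error rate $\rho$, how does $n^*$ depend on the domain?**

Throughout, $\eta=1-2\rho$, and $\log^{(j)}$ is the $j$-fold iterated binary logarithm.

### 1.2 Our Results

#### 1.2.1 Halfspaces on the Real Line

**Theorem 1.2 (Consequence of Theorems 3.1 and 3.9).** Fix $\rho\in(0,1/2)$ and let $j=\lceil\log_2(1+1/\eta)\rceil$. For all sufficiently large $m$, every $\mathcal X\subset\mathbb R$ of size $m$, and every $\varepsilon\in(0,1]$,
$$n^*(\mathcal X,\rho,\varepsilon)=\Theta_\rho\!\left(\frac{\log^{(j)}m}{\varepsilon}\right).$$

- **Infinitely many sharp transitions.** The dependence on $m$ drops exponentially just past each rate $(2^{j-1}-1)/(2^j-1)$. Between these rates it changes only by constant factors.
- **Orientation matters.** The thresholds of [HPB+26] are always positive on the right, and they need $\Omega(\log\log m/\varepsilon)$ records at every rate. The staircase appears once both orientations are allowed.
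- **A larger gap between testing and learning.** Pure private learning on the line takes $\Omega(\log m/\varepsilon)$ records (see [HPB+26]). At a suitable fixed rate, testing is cheaper by any prescribed number of exponentials.

#### 1.2.2 Halfspaces in Higher Dimension

**Theorem 1.3 (Informal Version of Theorems 4.1 and 4.3).** Let $\varepsilon\in(0,1]$.

1. For $d\ge3$ and $m\ge d^C$, there is a domain on which every tester, at every dataset size, has resolution $\Omega(\min\{n,d\log m/\varepsilon\})$.
2. If $j\ge2$ and $\eta\le2^{-j}/(2(d+1)^2)$, then every domain in $\mathbb R^d$ has $n^*=O_{d,\rho}(\log^{(j)}m/\varepsilon)$.

- **At small rates, testing saves nothing over learning.** Part 1 gives $n^*=\Theta_\rho(d\log m/\varepsilon)$ for every $\rho$ below a universal constant. The non-interactive synthetic-data tester of [HPB+26] is therefore optimal at these rates. The same number of records lets a curator learn a halfspace [KLN+11].
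- **At large rates, the cost of leaving the line disappears.** The dependence on $m$ is $\log m$ already in the plane when $\rho\le1/4$ (Remark 4.2). Near $\rho=1/2$, Part 2 and Theorem 1.2 determine the worst-case number of iterated logarithms up to an additive $2\log_2(d+1)+O(1)$.

| Dimension | Fixed error rate | Worst-case $\varepsilon\, n^*$ |
|---|---|---|
| $1$ | $(0,1/3]$ | $\Theta(\log\log m)$ |
| $1$ | $(1/3,3/7]$ | $\Theta(\log^{(3)}m)$ |
| $1$ | $(3/7,7/15]$ | $\Theta(\log^{(4)}m)$ |
| $2$ | $(0,1/4]$ | $\Theta(\log m)$ |
| $d\ge3$, with $m\ge d^C$ | small constant | $\Theta(d\log m)$ |
| fixed $d$ | near $1/2$ | $\log_2(1/\eta)\pm O(\log(d+1))$ iterated logarithms |

We do not locate the individual transitions for $d\ge2$. Our upper bounds are for disjoint labels, and their constants grow quickly as $\rho\to1/2$.

### 1.3 Technical Overview

**Algorithms: halving an alternation.** If no halfspace does well on the line, Alice's and Bob's records must alternate about $1/\eta$ times. Suppose each party replaces a random pair of its own records by the level at which they meet in the binary trie. The domain shrinks from $m$ to about $\log m$, and we show that an alternation of length $2k$ leaves one of length $k$. When only two runs remain, the parties perform a noisy binary search and then undo the recursion. Each ends with a private guess of a point, and the guesses coincide with constant probability. Comparing hashes of the guesses certifies that the datasets overlap.

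**Lower bound on the line: doubling an alternation.** We run this recursion backwards. From $k$ alternating levels we build $2k+1$ alternating points, namely the endpoints of $k$ nested trie blocks and one point inside them. We track an operator norm that measures how well the parties can single out a location within their alternation. Each doubling exponentiates the domain size and multiplies this norm by at most $7$. The lengths $3,7,15,\dots$ are exactly where the algorithm loses a step.

**Lower bound in high dimension: a code that cannot be erased.** The construction of [HPB+26] enforces an error-correcting code through heavily repeated constraints, which makes the error rate tiny. We use a real subspace as the code and build it into the coordinates of the classifier, where it costs no records. Kashin's theorem makes the subspace and its orthogonal complement both well spread. The first property gives a constant error rate, and the second gives hardness.

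### 1.4 Related Work

**Private Compatibility Testing.** The closest work is [HPB+26], which builds on the two-party lower bounds of [MMP+10]. Its halfspace lower bound reaches order $d\log m/\varepsilon$ only when $n\varepsilon\ge m^{\Omega(1)}$. It applies to all $m\gtrsim d$, whereas Theorem 4.1 needs $m\ge d^C$.

**Iterated Logarithms in Privacy.** Recursing on common-prefix lengths of pairs is due to Bun, Nissim, Stemmer, and Vadhan [BNSV15], and it was used for replicable medians in [ILPS22]. Those algorithms run for about $\log^*m$ levels, and [BNSV15, ALMM19] prove lower bounds in terms of $\log^*m$. Here the two parties hold different distributions, and their distance determines exactly how many levels are available. Our doubling construction is in the spirit of the stepping-up lemma [EHR65] and the recursive lower bound of [BNSV15].

**Communication Complexity.** Hashed binary search over prefixes comes from the Greater-Than protocol [Nis93], which [HPB+26] made private. The first level of our lower bound is a variant of the hard distributions in [Vio15, BW16]; see also [SY23]. Lower bounds for exact halfspace consistency appear in [BKMS19, VWW20]. Our point–line gadget and its Fourier analysis follow the idea of Hatami, Hosseini, and Lovett [HHL20], and [GHRS26] treats exact integer incidence.

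**Testing versus Learning.** Without privacy, [BFH21, CFH+26] ask whether halfspaces can be tested from fewer random samples than learning requires. In our model each party sees all of its data, and the cost comes from what the parties may reveal.

## 2 Preliminaries

### 2.1 Notations

Let $\mu_A,\mu_B$ be the empirical distributions of the datasets. Let $D(\mu,\nu)=\max_H|\mu(H)-\nu(H)|$, where $H$ ranges over halfspaces. On a finite domain, halfspaces are closed under complement, so
$$\mathrm{opt}=n\bigl(1-D(\mu_A,\mu_B)\bigr).\tag{1}$$
At rate $\rho$, the Far case is thus $D(\mu_A,\mu_B)\le\eta$. The Match case is that the two convex hulls are disjoint.

A *block of level $h\ge0$* is a set of integers $\{i2^h,\dots,(i+1)2^h-1\}$ with $i\ge0$. We write $B_h(x)$ for the level-$h$ block containing $x$, and $\operatorname{lev}(x,x')$ for the least $h$ with $B_h(x)=B_h(x')$. For an interval $I$, put $\operatorname{lev}(I)=\operatorname{lev}(\min I,\max I)$. Norms of functions are $L^2$ norms under the relevant probability measure.

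### 2.2 Two-Party DP and Connection to Correlation Bounds

A protocol is $\varepsilon$-DP if replacing one record of either party changes the probability of any event in the other party's view by a factor of at most $e^\varepsilon$ [MMP+10]. This must hold on all inputs. Our lower bounds use the following version of the discrepancy method.

**Lemma 2.1.** Let $\mathcal D_0,\mathcal D_1$ be distributions of $(U,V)$ with the same marginals. Suppose that for all bounded $f,g$,
$$\bigl|\mathbb E_{\mathcal D_0}f(U)g(V)-\mathbb E_{\mathcal D_1}f(U)g(V)\bigr|\le\sigma\|f\|\|g\|.$$
Encode $U$ as Alice's dataset and $V$ as Bob's, so that any two datasets of the same party differ in at most $\Delta$ records. Then for every $\varepsilon$-DP protocol, the probabilities of $\mathsf{Match}$ under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $\sigma e^{\varepsilon\Delta}$.

*Proof.* Let $\Pi_{u,v}$ be the law of the transcript, including public coins and output. Fix $u_0,v_0$, and put $\Pi_*=\Pi_{u_0,v_0}$. By group privacy, the densities $\alpha_u=d\Pi_{u,v_0}/d\Pi_*$ and $\beta_v=d\Pi_{u_0,v}/d\Pi_*$ are at most $e^{\varepsilon\Delta}$. They integrate to one, so their squares integrate to at most $e^{\varepsilon\Delta}$.

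The rectangle property of protocols gives $d\Pi_{u,v}/d\Pi_*=\alpha_u\beta_v$. Applying the hypothesis at each transcript bounds the difference by
$$\sigma\int(\mathbb E\alpha_U^2)^{1/2}(\mathbb E\beta_V^2)^{1/2}\,d\Pi_*.$$
By Cauchy–Schwarz this is at most $\sigma e^{\varepsilon\Delta}$. ∎

### 2.3 Private Collision Coins

A *sampler of size $s$* for party $P$ is a publicly specified function of at most $s$ independent draws from $\mu_P$ and an independent auxiliary variable with at most $s$ values. Its possible outputs form a public set of size at most $sm^s$. Every call uses fresh private randomness, and the output stays with its owner.

**Lemma 2.2.** Given samplers $Y_A,Y_B$ of size $s$, a $(2s/n)$-DP protocol produces a public coin with heads probability $\frac12+\frac18\Pr[Y_A=Y_B]$.

*Proof.* Use public randomness to give every possible output an independent uniform sign. Each party calls its sampler and announces the sign of the result, flipped with probability $1/4$. The coin is heads if the announcements agree. Their expected product is $\frac14\Pr[Y_A=Y_B]$, which gives the stated probability.

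Given the public signs, each announcement has probability at least $1/4$. Replacing a record changes this probability by at most $s/(2n)$, so the likelihood ratio is at most $1+2s/n$. ∎

We call this a *collision coin*. Our algorithms communicate in no other way. By composition, $T$ adaptively chosen collision coins are $\varepsilon$-DP whenever $n\ge2sT/\varepsilon$.

## 3 Halfspaces in One Dimension

### 3.1 Lower bound on the line

**Theorem 3.1.** Let $j\ge2$, $L=2^j-1$, and $M_1=\lfloor\log^{(j-1)}m\rfloor\ge1$. On any $\mathcal X\subset\mathbb R$ of size $m$, a tester with resolution $t\le n-\lceil n/L\rceil$ must satisfy
$$\varepsilon n\ge\tfrac12\ln M_1-2j.$$

For the $j$ of Theorem 1.2 we have $\eta\ge1/L$. Hence $2\rho n\le n-\lceil n/L\rceil$ whenever $L$ divides $n$, and the lower bound in Theorem 1.2 follows.

**Definition 3.2 (Diffuse chain).** For odd $k$, a *$k$-chain on $M$ points* consists of finite random variables $(U,V)$ and integers $0\le x_1\le\dots\le x_k<M$. Here $x_i$ is a function of $U$ for odd $i$ and of $V$ for even $i$. The chain is *$\lambda$-diffuse* if, for every integer $y$ and all $f,g\ge0$,
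$$\mathbb E\bigl[\mathbf 1\{x_1\le y\le x_k\}f(U)g(V)\bigr]\le\lambda\|f\|\|g\|.$$

**The doubling construction.** Take a $k$-chain on $M$ points and read its points as levels $h_1\le\dots\le h_k$. Let $\Omega=\{0,\dots,2^M-1\}$. Draw $p$ uniformly from $\Omega$, independently of $(U,V)$, and draw $p'$ uniformly from $B_{h_1}(p)$.

- Alice's input is $(U,p)$. Her points are the two endpoints of $B_{h_i}(p)$ for each odd $i$.
- Bob's input is $(V,p')$. His points are $p'$ and the two endpoints of $B_{h_i}(p')$ for each even $i$.

The blocks $B_{h_i}(p)=B_{h_i}(p')$ are nested. List the left endpoints from the outside in, then $p'$, then the right endpoints from the inside out. This is a $(2k+1)$-chain on $2^M$ points. Each of $p$ and $p'$, taken alone, is uniform and independent of $(U,V)$.

Write $f_U=f(U,\cdot)$ and $g_V=g(V,\cdot)$, viewed in $L^2(\Omega)$. Let $\mathsf E_h$ be the orthogonal projection that averages over each block of level $h$.

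**Lemma 3.3 (Doubling).** If the original chain is $\lambda$-diffuse, the new chain is $7\lambda$-diffuse.

*Proof.* Fix $y\in\Omega$. It lies between the extreme points of the new chain exactly when $p\in B_{h_k}(y)$. So we must bound
$$\mathbb E\bigl\langle f_U\mathbf 1_{B_{h_k}(y)},\ \mathsf E_{h_1}g_V\bigr\rangle.$$
Put $R_0=\emptyset$ and $R_\ell=B_\ell(y)\setminus B_{\ell-1}(y)$ for $\ell\ge1$. Let $\phi_\ell$ be the indicator of $B_\ell(y)$, scaled to unit norm.

Partition $B_{h_k}(y)$ into $B_{h_1}(y)$ and the sets $R_\ell$ with $h_1<\ell\le h_k$. The first part contributes $\langle f_U,\phi_{h_1}\rangle\langle g_V,\phi_{h_1}\rangle$. Each such $R_\ell$ is a union of level-$h_1$ blocks, so it contributes at most $\|f_U\mathbf 1_{R_\ell}\|\|g_V\mathbf 1_{R_\ell}\|$. The total is at most
$$\sum_{\ell<M}\mathbb E\Bigl[\mathbf 1\{h_1\le\ell\le h_k\}\bigl(\|f_U\mathbf 1_{R_\ell}\|\|g_V\mathbf 1_{R_\ell}\|+\langle f_U,\phi_\ell\rangle\langle g_V,\phi_\ell\rangle\bigr)\Bigr].$$

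Apply diffuseness at each $\ell$, and then Cauchy–Schwarz over $\ell$. The sets $R_\ell$ are disjoint, so the first terms sum to at most $\lambda\|f\|\|g\|$. The Gram matrix $\langle\phi_\ell,\phi_{\ell'}\rangle=2^{-|\ell-\ell'|/2}$ has row sums below $6$. Hence $\sum_\ell\langle\psi,\phi_\ell\rangle^2\le6\|\psi\|^2$ for every $\psi$, and the second terms sum to at most $6\lambda\|f\|\|g\|$. ∎

*Proof of Theorem 3.1.* Put $M_{i+1}=2^{M_i}$, so that $M_j\le m$. A uniformly random point held by Alice, with $V$ constant, is an $M_1^{-1/2}$-diffuse $1$-chain on $M_1$ points. Doubling it $j-2$ times gives a chain $h_1\le\dots\le h_k$ on $M=M_{j-1}$ points, with $k=2^{j-1}-1$. This chain is $\lambda$-diffuse for $\lambda=7^{j-2}M_1^{-1/2}$.

**Step 1: two distributions.** Let $\mathcal D_0$ be the result of doubling once more, with points $x_1,\dots,x_L$. Define $\mathcal D_1$ in the same way, except that $p'$ is uniform in $B_{h_k+1}(p)$. The parties compute their points by the same local rules in both cases, and the marginals agree.

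The operators $\mathsf F_\ell=\mathsf E_\ell-\mathsf E_{\ell+1}$ are mutually orthogonal projections, and
$$\mathbb E_{\mathcal D_0}fg-\mathbb E_{\mathcal D_1}fg=\mathbb E\langle f_U,(\mathsf E_{h_1}-\mathsf E_{h_k+1})g_V\rangle=\sum_{\ell<M}\mathbb E\bigl[\mathbf 1\{h_1\le\ell\le h_k\}\langle\mathsf F_\ell f_U,\mathsf F_\ell g_V\rangle\bigr].$$
Bound each inner product by the product of norms, and apply diffuseness and Cauchy–Schwarz. The hypothesis of Lemma 2.1 follows with $\sigma=\lambda$.

**Step 2: datasets.** Embed $\Omega$ in $\mathcal X$, preserving order, and give Bob the extra point $x_{L+1}=\max\Omega$. Write $n=n_1+\dots+n_L$ with $0\le n_i\le\lceil n/L\rceil$, and put $n_0=n_{L+1}=0$. The owner of $x_i$ takes $n_{i-1}+n_i$ copies of it. Each party then has $n$ records.

Under $\mathcal D_0$, the records below any cutoff are those at $x_1,\dots,x_i$ for some $i\ge0$. Alice's and Bob's counts among them differ by $n_i$. By (1), $\mathrm{opt}\ge n-\lceil n/L\rceil$, so $\mathsf{Match}$ has probability at most $0.1$.

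Under $\mathcal D_1$, with probability $1/4$, the point $p$ is in the left half of $B_{h_k+1}(p)$ and $p'$ is in the right half. All of Alice's records then lie below all of Bob's. So $\mathsf{Match}$ has probability at least $0.225$.

Lemma 2.1 with $\Delta=n$ gives $1/8\le7^{j-2}M_1^{-1/2}e^{\varepsilon n}$. Taking logarithms finishes the proof. ∎

### 3.2 Algorithm on the Line

#### 3.2.1 Structural Properties and Binary Trie

**Definition 3.4 (Alternation).** A *$\gamma$-heavy $k$-alternation* for distributions $(\nu_A,\nu_B)$ is a sequence of closed intervals $I_1,\dots,I_k$ with $\max I_i\le\min I_{i+1}$. The intervals belong alternately to the two parties, either of whom may start, and each has mass at least $\gamma$ under its owner's distribution. The *span* is $[\min I_1,\max I_k]$.

**Lemma 3.5.** Let $k$ be even with $(k-1)\eta<1$, and put $\gamma=(1-(k-1)\eta)/(k+2)$. Suppose $D(\mu_A,\mu_B)\le\eta$. For either ordering $(P,P')$ of the parties, there is a $\gamma$-heavy $k$-alternation whose span $I$ satisfies
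$$\mu_P\bigl((-\infty,\min I]\bigr)\ge\gamma,\qquad\mu_{P'}\bigl([\max I,\infty)\bigr)\ge\gamma.$$

*Proof.* Let $Q_P(u)=\min\{x:\mu_P((-\infty,x])\ge u\}$. The assumption gives $Q_A(u)\le Q_B(u+\eta)$ and $Q_B(u)\le Q_A(u+\eta)$ for $0<u\le1-\eta$.

Put $u_i=\gamma+(i-1)(\eta+\gamma)$, and let $P_1,\dots,P_k$ be $P,P',\dots,P,P'$. The intervals $I_i=[Q_{P_i}(u_i),Q_{P_i}(u_i+\gamma)]$ form a $\gamma$-heavy alternation. The two tail bounds hold because $u_1=\gamma$ and $u_k+\gamma=1-\gamma$. ∎

For the next two lemmas, distributions and intervals live on the nonnegative integers. The *landmarks* of a block are the four endpoints of its two halves, listed with repetition. All four landmarks of a singleton are the point itself. A level $h$ is *$\beta$-good for $I$* if some level-$h$ block has a landmark in $I$ and has mass at least $\beta$ under both distributions.

We will use the following observation:
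$$\text{a block that meets } I \text{ and has level at most } \operatorname{lev}(I) \text{ has a landmark in } I.\tag{2}$$
This is clear for singletons. Otherwise one half of the block meets $I$. That half has level below $\operatorname{lev}(I)$, so it does not contain $I$, and therefore one of its endpoints is in $I$.

For a distribution $\nu$, let $\nu'$ be the law of $\operatorname{lev}(x,x')$ for independent $x,x'\sim\nu$.

**Lemma 3.6 (Halving).** Let $k\ge2$, and suppose $(\nu_A,\nu_B)$ has a $\gamma$-heavy $2k$-alternation with span $I$. Then $(\nu_A',\nu_B')$ has a $(\gamma^2/32)$-heavy $k$-alternation such that every level in its span is $(\gamma/4)$-good for $I$.

*Proof.* Call a block $u$ *shared* if $\nu_P(u\cap I)\ge\gamma/4$ for both parties. The smallest block containing $I$ is shared. Let $u$ be a shared block of least level $h_0$. Applying (2) to $u$ and its ancestors shows that all levels in $[h_0,\operatorname{lev}(I)]$ are $(\gamma/4)$-good. It remains to find an alternation in this range.

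If $h_0=0$, both $\nu_A'$ and $\nu_B'$ give mass at least $\gamma^2/16$ to $0$. We take every interval to be $\{0\}$.

Otherwise, split the integers into four regions: left of $u$, the two halves of $u$, and right of $u$. Each $I_i$ has a subinterval $J_i$ that lies in one region and has mass at least $\gamma/4$ for its owner. If a half of $u$ contained two of the $J_i$, it would contain two consecutive ones. It would then be shared, contradicting minimality. So at least $2k-2$ of the $J_i$ lie outside $u$.

For $x\in I\setminus u$, the value $\operatorname{lev}(x_0,x)$ is the same for every $x_0\in u$. It lies in $[h_0,\operatorname{lev}(I)]$ and does not decrease as $x$ moves away from $u$. For $J_i$ outside $u$, let $K_i$ be the smallest interval containing these values for all $x\in J_i$. If $P$ owns $J_i$, then
$$\nu_P'(K_i)\ge\nu_P(u)\,\nu_P(J_i)\ge\gamma^2/16.$$
On each side of $u$, the $K_i$ therefore form an alternation when read outward. If either side has at least $k$ of them, we are done.

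In the remaining case, the left side has exactly the indices $1,\dots,k-1$ and the right side has exactly $k+2,\dots,2k$. The innermost intervals $K_{k-1}$ and $K_{k+2}$ have different owners. Let $z$ and $z'$ be medians of their owners' distributions $\nu_P'$ conditioned on these intervals. By symmetry, assume $z\le z'$. Then
$$K_{k-1}\cap[0,z],\quad K_{k+2}\cap[z',\infty),\quad K_{k+3},\ \dots,\ K_{2k}$$
is a $(\gamma^2/32)$-heavy $k$-alternation. ∎

**Lemma 3.7 (Last level).** Suppose $\nu_A(I),\nu_B(I)\ge\gamma$. Let $Z=\operatorname{lev}(x_A,x_B)$ for independent $x_P\sim\nu_P$. There is an interval of levels, all $(\gamma^2/4)$-good for $I$, that contains $Z$ with probability at least $\gamma^2/2$.

*Proof.* The event $x_A,x_B\in I$ has probability at least $\gamma^2$ and implies $Z\le\operatorname{lev}(I)$. Let $h_0$ be the least level with $\Pr[x_A,x_B\in I,\ Z\le h_0]\ge\gamma^2/2$. Then $\Pr[h_0\le Z\le\operatorname{lev}(I)]\ge\gamma^2/2$.

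For $h$ in this range, summing over blocks of level $h$ gives $\sum_u\nu_A(u\cap I)\nu_B(u\cap I)\ge\gamma^2/2$. Since $ab\le(a+b)\min\{a,b\}$, some block has both masses at least $\gamma^2/4$. Now apply (2). ∎

#### 3.2.2 Private Agreement on a Point

Announcing a point would cost $\log m$ bits. The next subroutine lets the parties agree on one, with constant probability, without announcing it.

**Algorithm 1: $\mathcal A_{\mathsf{agree}}$.** *Input:* real-valued samplers $X_A,X_B$, an integer $j\ge2$, and $\gamma,\delta\in(0,1)$.

1. Number the possible outputs of $X_A$ and $X_B$ together in increasing order, starting at $0$. Let $\nu_P^{(0)}$ be the resulting law of $X_P$. Put $\nu_P^{(i+1)}=(\nu_P^{(i)})'$, $\gamma_0=\gamma$, and $\gamma_{i+1}=\gamma_i^2/32$.
2. Let $G(h)=\Pr[B_h(x_A)=B_h(x_B)]$ for independent $x_P\sim\nu_P^{(j-2)}$, and set $G(-1)=0$. Put $\zeta=\gamma_{j-2}^2/8$.
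3. For each multiple $\tau\in(0,1)$ of $\zeta$, run noisy binary search (Lemma A.1) with failure probability $\delta$ on collision coins. Use it to find a level $h$ such that $[G(h-1),G(h)]$ meets $(\tau-\zeta,\tau+\zeta)$. Collect these levels in a public list.
4. Return the following samplers $Y_P$. Start with a uniform entry $h$ of the list. For $i=j-2,\dots,0$, draw $x\sim\nu_P^{(i)}$ and replace $h$ by a uniform landmark of $B_h(x)$. Output the real value numbered $h$, or $0$ if there is none.

**Theorem 3.8 (Private agreement).** Let $X_A,X_B$ have size $s$, and let all constants depend on $j,\gamma,\delta,s$. For sufficiently large $m$, Algorithm 1 uses $O(\log^{(j)}m)$ collision coins, and all its samplers have size $O(1)$.

Moreover, fix any $\gamma$-heavy $2^{j-1}$-alternation for the laws of $X_A,X_B$, with span $I$. With probability at least $1-\delta$, the returned samplers admit a point $y\in I$ with $\Pr[Y_A=y],\Pr[Y_B=y]\ge\gamma_*$, for a constant $\gamma_*>0$.

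*Proof.* A draw from $\nu_P^{(i)}$ takes $2^i$ calls to $X_P$, and the list has constant length, so all samplers have constant size. The values of $\nu_P^{(0)}$ are at most $2sm^s$, and each application of $\operatorname{lev}$ takes a logarithm. Thus $G$ increases from $G(-1)=0$ to $G(b)=1$ for a public $b=O(\log^{(j-1)}m)$. Lemma 2.2 supplies coins with heads probability $\frac12+\frac18G(h)$, and a fair coin serves for $h=-1$. Each of the constantly many searches uses $O(\log b)$ coins.

Apply Lemma 3.6 a total of $j-2$ times. For each $i\le j-2$ we obtain a $\gamma_i$-heavy $2^{j-1-i}$-alternation for $(\nu_A^{(i)},\nu_B^{(i)})$, with span $I^{(i)}$. Here $I^{(0)}$ numbers the possible outputs in $I$, and every element of $I^{(i+1)}$ is a $(\gamma_i/4)$-good level for $I^{(i)}$.

Lemma 3.7 gives an interval $[h_0,h_1]$ of good levels for $I^{(j-2)}$ with $G(h_1)-G(h_0-1)\ge4\zeta$. Some target therefore satisfies $G(h_0-1)\le\tau-\zeta$ and $\tau+\zeta\le G(h_1)$. If the search for this target succeeds, its output lies in $[h_0,h_1]$.

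Finally, a $\beta$-good level for $I^{(i)}$ determines a block and a landmark of that block in $I^{(i)}$. Starting from this level, each party selects this same landmark with probability at least $\beta/4$. Following these choices from the successful list entry down to $i=0$ gives $y$ and $\gamma_*$. ∎

#### 3.2.3 Main Algorithm

**Theorem 3.9.** Fix $j\ge2$ and $\rho$ with $(2^{j-1}-1)\eta<1$. For sufficiently large $m$ and $\varepsilon\in(0,1]$, every $\mathcal X\subset\mathbb R$ of size $m$ has $n^*=O_\rho(\log^{(j)}m/\varepsilon)$.

*Proof.* Take $\gamma$ from Lemma 3.5 with $k=2^{j-1}$. Run Algorithm 1 with $X_P\sim\mu_P$ and $\delta=0.01$.

For each ordering $(P,P')$, define two more samplers. Party $P$ draws $Y_P$ and keeps it if a fresh record of its own is at most $Y_P$. Party $P'$ draws $Y_{P'}$ and keeps it if a fresh record of its own is at least $Y_{P'}$. A party that does not keep its value outputs its own dummy symbol. Let $c_{PP'}$ be the collision probability of these samplers.

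Put $c_*=(\gamma\gamma_*)^2$. Using $O(1)$ collision coins, estimate $c_{AB}$ and $c_{BA}$ within $c_*/3$, with total failure probability $0.01$. Output $\mathsf{Far}$ exactly when both estimates exceed $c_*/2$.

**Match case.** For some ordering, every record of $P$ is strictly above every record of $P'$. No value can be kept by both parties, so $c_{PP'}=0$.

**Far case.** Apply Theorem 3.8 to both alternations of Lemma 3.5. With probability at least $0.98$, each span contains a point that both parties draw with probability at least $\gamma_*$. By the tail bounds in Lemma 3.5, each party keeps that point with probability at least $\gamma$. Hence $c_{AB},c_{BA}\ge c_*$.

In both cases the output is correct with probability at least $0.97$. On every input, the protocol uses $O(\log^{(j)}m)$ coins on samplers of constant size. Lemma 2.2 gives privacy at the stated sample size. ∎

The $j$ of Theorem 1.2 satisfies $2^{j-1}-1<1/\eta$, so that theorem is now proved.

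## 4 Halfspaces in High Dimensions

### 4.1 Lower bound at small error rates

**Theorem 4.1.** There are universal constants $c,C>0$ with the following property. For $d\ge3$ and $m\ge d^C$, there is $\mathcal X\subset\mathbb R^d$ of size $m$ such that, for all $n$ and $\varepsilon\in(0,1]$, every tester with resolution $t\in[n]$ satisfies
$$t\ge c\min\Bigl\{n,\ \frac{d\log m}{\varepsilon}\Bigr\}.$$
The same holds for homogeneous halfspaces in $\mathbb R^d$.

Taking $n=\lfloor d\log m/\varepsilon\rfloor$ gives $n^*=\Omega(d\log m/\varepsilon)$ for $\rho\le c/4$, after enlarging $C$ if necessary. For the matching upper bound, [HPB+26] gives a tester whenever $t\in[n]$ is at least a constant times $(n^2d\log(2m)/\varepsilon)^{1/3}$. Hence $n^*=O(d\log m/(\rho^3\varepsilon))$.

*Proof.* Put $q=\lfloor m^{1/6}\rfloor$. By the choice of $C$, we may assume that $q\ge d^4$ and that $q$ exceeds any required universal constant. We give a construction for each integer $1\le N\le d/3$ and choose $N$ at the end. Take $\kappa$, $W\subset\mathbb R^N$, and $v\in W^\perp$ from Lemma A.2. Write $\mathrm e(x)=e^{2\pi ix}$ and let $\circ$ denote the coordinatewise product.

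**Step 1: two distributions.** We use a classical pair of laws for a real variable $\theta$ [Fel71, Section XV.2].

- Under $\mathcal D_0$, the variable $\theta$ is $0$ with probability $1/2$, and is $k/2$ with probability $2/(\pi k)^2$ for each odd integer $k$.
- Under $\mathcal D_1$, it has density $(\sin\pi\theta)^2/(\pi\theta)^2$.

In both cases $\mathbb E\,\mathrm e(s\theta)=1-|s|$ for $|s|\le1$. Outside this range the first transform continues periodically and the second vanishes, so both take values in $[0,1]$.

Independently draw $a,b$ uniformly from $[0,1]^N$, $a'$ uniformly from $[0,q)^N$, and a standard Gaussian vector $w$ in $W$. Put
$$z=w+\theta v/q,\qquad b'=(a'-a\circ b-z)\bmod q.$$
Alice receives $(a,a')$ and Bob receives $(b,b')$. Both marginals are uniform under both distributions.

Say that the input *wraps* if reduction modulo $q$ changes some coordinate. When $|\theta|\le q$, the vector $a\circ b+z$ has expected $\ell_1$ norm at most $3N$. So wrapping has probability at most $\Pr[|\theta|>q]+3N/q\le0.01$.

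**Step 2: the correlation bound.** Expand $f(a,a')$ and $g(b,b')$ in Fourier series in their second arguments, with frequencies $\xi\in(q^{-1}\mathbb Z)^N$. Averaging over $a'$ gives
$$\mathbb E\,fg=\sum_\xi\varphi(\xi)\ \mathbb E_{a,b}\bigl[f_\xi(a)\,g_{-\xi}(b)\,\mathrm e(\langle\xi,a\circ b\rangle)\bigr],\qquad\varphi(\xi)=\mathbb E\,\mathrm e(\langle\xi,z\rangle).$$
By Plancherel's theorem, the kernel $\mathrm e(sxy)$ on $L^2[0,1]$ has operator norm at most $\min\{1,|s|^{-1/2}\}$. Let $\xi_W$ be the projection of $\xi$ onto $W$. The two values of $\varphi(\xi)$ agree when $|\langle\xi,v\rangle|\le q$, and they always differ by at most $e^{-2\pi^2\|\xi_W\|_2^2}$. By Cauchy–Schwarz and Parseval, Lemma 2.1 applies with
$$\sigma=\sup_{|\langle\xi,v\rangle|>q}\ e^{-2\pi^2\|\xi_W\|_2^2}\prod_{i=1}^N\min\{1,|\xi_i|^{-1/2}\}.$$

If $\|\xi_W\|_2\ge q^{1/4}$, the first factor is at most $q^{-N}$, since $N\ln q\le4\sqrt q$. Otherwise consider $\xi-\xi_W\in W^\perp$. Its inner product with $v$ exceeds $q$ in absolute value, so its norm exceeds $q/\sqrt N$. By Lemma A.2, at least $\kappa N$ coordinates then satisfy
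$$|\xi_i|\ge\kappa q/N-q^{1/4}\ge\sqrt q.$$
In both cases we obtain $\sigma\le q^{-\kappa N/4}$.

**Step 3: records.** Round all coordinates down to multiples of $q^{-2}$, and denote the results by bars. Put $\tau=3q^{-2}$ and $r=\bar a'-\bar a\circ\bar b-\bar b'$. If the input does not wrap, then $\|r-z\|_\infty\le\tau$.

Let the classifier's normal vector be
$$(\lambda,y,y',u)\in\mathbb R\times\mathbb R^N\times\mathbb R^N\times W.$$
This space has dimension at most $3N\le d$. After fixing a basis and padding with zeros, a linear form on it is a point of $\mathbb R^d$. For each $i\in[N]$, the parties take the forms
$$\text{Alice:}\quad\pm(y_i-\bar a_i\lambda)-\tau\lambda,\qquad\pm(y_i'-\bar a_i'\lambda)-\tau\lambda,$$
$$\text{Bob:}\quad\pm(y_i'-\bar b_iy_i-\bar b_i'\lambda-u_i)+\tau\lambda.$$
The form $-\lambda$ serves as padding for Alice, and $\lambda$ for Bob.

For each $N$ there are at most $2N(q^2+q^3+q^5)+2$ possible forms. Over all $N\le d/3$ there are at most $d^2q^5\le m$. Let $\mathcal X$ be any set of $m$ points containing all of them.

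**Step 4: the promise.** Assume that the input does not wrap.

If $\theta=0$, use the normal $(1,\bar a,\bar a',w)$ with offset zero. Alice's forms equal $-\tau$. Bob's forms equal $\pm(r_i-w_i)+\tau\ge0$. The padding is also classified correctly, so $\mathrm{opt}=0$.

Now suppose $|\theta|\ge0.01$, and take any classifier, with offset $\omega$. Call $i$ *clean* if all six of its forms are classified correctly. For a clean $i$,
$$|y_i-\bar a_i\lambda|,\ |y_i'-\bar a_i'\lambda|<\tau\lambda+\omega,\qquad|y_i'-\bar b_iy_i-\bar b_i'\lambda-u_i|\le\tau\lambda-\omega.$$
If any index is clean, these inequalities force $\lambda>0$ and $|\omega|\le\tau\lambda$. Rescale so that $\lambda=1$. Every clean index then has $|r_i-u_i|\le6\tau$, and hence $|z_i-u_i|\le7\tau$.

However, $z-u$ lies in $W+\mathbb Rv$ and has norm at least $|\theta|\sqrt N/q$. By Lemma A.2, at least $\kappa N$ of its coordinates have magnitude at least $\kappa/(100q)>7\tau$. So at least $\kappa N$ indices are not clean.

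**Step 5: parameters.** If $t>\kappa n/8$, there is nothing to prove. Otherwise put
$$\Delta=\lceil8t/\kappa\rceil\le n,\qquad N=\min\{\lfloor d/3\rfloor,\lfloor\Delta/4\rfloor\}.$$
Repeat each indexed form $\lfloor\Delta/(4N)\rfloor\ge\Delta/(8N)$ times, and pad both datasets to size $n$. At most $\Delta$ records of each party depend on its input. In the second case of Step 4, $\mathrm{opt}\ge\kappa\Delta/8\ge t$.

Under $\mathcal D_0$, we have $\mathrm{opt}=0$ with probability at least $0.49$. Under $\mathcal D_1$, the density of $\theta$ is at most one, so $\mathrm{opt}\ge t$ with probability at least $0.97$. The probabilities of $\mathsf{Match}$ are therefore at least $0.44$ and at most $0.13$, respectively. Lemma 2.1 gives $1/4\le q^{-\kappa N/4}e^{\varepsilon\Delta}$, and so
$$\varepsilon\Delta\ge(\kappa/8)N\ln q.$$
If $N=\lfloor\Delta/4\rfloor$, this implies $\varepsilon\ge\kappa\ln q/64>1$, a contradiction. Hence $N=\lfloor d/3\rfloor$ and $t=\Omega(d\log m/\varepsilon)$.

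The consistent classifier in Step 4 has offset zero, so the proof also covers homogeneous halfspaces. ∎

**Remark 4.2 (The plane).** Use Steps 1 and 2 with $N=1$, and the rounding from Step 3. For even $n$, Alice splits her records equally between the points $(\bar a,\bar a'\pm\tau)$. Bob splits his between $(0,\bar b')$ and $(1,\bar b+\bar b')$. At most $q^6$ points can occur, and the two segments meet exactly when $|r|\le\tau$.

Without wrapping, $\theta=0$ gives $\mathrm{opt}\ge n/2$, while $|\theta|\ge0.01$ gives $\mathrm{opt}=0$. The probability bounds of Step 5 hold with the two outputs exchanged. Lemma 2.1 with $\Delta=n$ gives $n^*=\Omega(\log m/\varepsilon)$ for every $\rho\le1/4$ and large $m$.

### 4.2 Algorithm at Large Error Rates

The parties agree on a point of both convex hulls, one coordinate at a time. Nested regions of large halfspace depth provide the alternations that Algorithm 1 needs. Fixing the coordinates of a deep point in sequence follows the private centerpoint algorithm of [BMNS19].

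**Theorem 4.3.** Fix $d\ge1$, $j\ge2$, and $\rho$ with $0<\eta\le2^{-j}/(2(d+1)^2)$. For sufficiently large $m$ and $\varepsilon\in(0,1]$, every $\mathcal X\subset\mathbb R^d$ of size $m$ has $n^*=O_{d,\rho}(\log^{(j)}m/\varepsilon)$.

*Proof.* Let $K_\mu(\alpha)$ be the depth region of Lemma A.3. Put $k=2^{j-1}$, and for $0\le i\le dk$ put
$$\alpha_i=\frac1{d+1}-4i\eta,\qquad K_i=K_{\mu_A}(\alpha_i).$$
The assumption gives $\alpha_{dk}>2\eta$. The sets $K_0\subseteq\dots\subseteq K_{dk}$ are nonempty, compact, and convex.

By uniform convergence for halfspaces [VC71], there is $s=s(d,\eta)$ such that the empirical distribution $\hat\mu$ of $s$ draws from $\mu_P$ satisfies $D(\hat\mu,\mu_P)\le\eta$ with probability at least $1/2$. In the Far case this implies $D(\hat\mu,\mu_A)\le2\eta$, for either party. Consequently,
$$K_{i-1}\subseteq K_{\hat\mu}(\alpha_i+2\eta)\subseteq K_i\quad(1\le i\le dk),\qquad K_{dk}\subseteq\operatorname{conv}(\operatorname{supp}\hat\mu).\tag{3}$$

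**Step 1: fixing the coordinates.** After phase $r$, each party has a sampler $Y_P^r$ of constant size with values in $\mathbb R^r$. In the Far case, we maintain a vector $y^r$ with two properties. It is a prefix of some point of $K_{rk}$, and $\Pr[Y_P^r=y^r]\ge\beta_r$ for both parties, where $\beta_r>0$ is a public constant. For $r=0$, the empty vector works.

For the next phase, define $X_P$ as follows. Independently draw $Y_P^r$, an empirical distribution $\hat\mu$, and a uniform $i\in\{rk+1,\dots,(r+1)k\}$. Output the largest $(r+1)$-st coordinate of a point of $K_{\hat\mu}(\alpha_i+2\eta)$ with prefix $Y_P^r$. Output $0$ if there is no such point.

For $i\ge rk$, let $\theta_i$ be the largest $(r+1)$-st coordinate of a point of $K_i$ with prefix $y^r$. These values exist and are nondecreasing. By (3), for both parties and each $i$ in the sampled range,
$$\Pr\bigl[X_P\in[\theta_{i-1},\theta_i]\bigr]\ge\beta_r/(2k).$$
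These intervals form a $(\beta_r/(2k))$-heavy $k$-alternation.

Run Algorithm 1 on $X_A,X_B$ with $\delta=1/(100d)$. Except with probability $\delta$, its samplers $Y_A,Y_B$ each output a common $y\in[\theta_{rk},\theta_{(r+1)k}]$ with constant probability. By convexity, $y^{r+1}=(y^r,y)$ is a prefix of a point of $K_{(r+1)k}$. Let $Y_P^{r+1}$ consist of independent calls to $Y_P^r$ and $Y_P$. This maintains both properties.

**Step 2: the test.** Each party draws $Y_P^d$ and keeps it if it lies in the convex hull of $s$ fresh records of its own. Otherwise it outputs its own dummy symbol.

In the Match case the convex hulls are disjoint, so the collision probability is zero. In the Far case, all phases succeed with probability at least $0.99$. Then $y^d\in K_{dk}$, and by (3) the collision probability is at least $\beta_d^2/4$. A constant number of collision coins distinguishes these cases with error at most $0.01$.

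On every input, the protocol uses $O_{d,\rho}(\log^{(j)}m)$ coins on samplers of constant size. Lemma 2.2 gives privacy. ∎

## AI Disclosure

This paper was written by an AI model.

## A Helper Lemmas

**Lemma A.1 (Noisy binary search [KK07], [GP23, Theorem 1.1]).** Fix $\tau,\zeta,\delta\in(0,1)$. Suppose we can flip coins with unknown heads probabilities $p_1\le\dots\le p_b$, where $p_1\le\tau\le p_b$ and $b\ge2$. There is an algorithm that makes at most $O_{\tau,\zeta,\delta}(\log b)$ flips and, with probability at least $1-\delta$, returns an $i$ such that $[p_i,p_{i+1}]$ meets $(\tau-\zeta,\tau+\zeta)$.

**Lemma A.2 (Spread subspaces).** There is a universal $\kappa\in(0,1]$ such that, for each $N\ge1$, there are a subspace $W\subset\mathbb R^N$ of dimension $\lfloor N/2\rfloor$ and a vector $v\in W^\perp$ of norm $\sqrt N$ with the following property. Every $x$ in $W+\mathbb Rv$ or in $W^\perp$ has at least $\kappa N$ coordinates of magnitude at least $\kappa\|x\|_2/\sqrt N$.

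*Proof.* We use Kashin's theorem in its probabilistic form [Kas77], [Pis89, Chapter 6]. There is $c_0>0$ such that, for large $N$, a uniformly random subspace of a given dimension at most $2N/3$ satisfies $\|x\|_1\ge c_0\sqrt N\|x\|_2$ for all its vectors with probability greater than $1/2$.

Take a uniformly random orthonormal basis. Let $W$ be spanned by its first $\lfloor N/2\rfloor$ vectors, and let $v$ be $\sqrt N$ times its last vector. With positive probability, both $W+\mathbb Rv$ and $W^\perp$ satisfy Kashin's inequality.

For a unit vector in either subspace, the coordinates of magnitude below $c_0/(2\sqrt N)$ contribute at most $c_0\sqrt N/2$ to the $\ell_1$ norm. By Cauchy–Schwarz, there are at least $c_0^2N/4$ other coordinates. The finitely many remaining values of $N$ are covered by decreasing $\kappa$. ∎

**Lemma A.3 (Depth regions and the centerpoint theorem [Rad46]).** Let $\mu$ be a finitely supported distribution on $\mathbb R^d$, and let $\alpha>0$. Let $K_\mu(\alpha)$ be the set of points $y$ such that every closed halfspace containing $y$ has mass at least $\alpha$. Then $K_\mu(\alpha)$ is a compact convex subset of $\operatorname{conv}(\operatorname{supp}\mu)$, and it is nonempty when $\alpha\le1/(d+1)$.
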